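\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{n-1}}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}

\begin{document}
\title{\bf A Short Proof That the Hybrid Perturbed DCA Computes d-Stationary Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem for the hybrid perturbed difference-of-convex algorithm in [Z. Feng and Y. Yuan, arXiv:2601.02084 (2026)]: almost surely, all cluster points of the iterates are d-stationary. The proof combines one inequality between function values with one application of the Borel--Cantelli lemma. It needs neither the finite-max structure nor the exposed-direction assumption, and it shows more: each cluster point minimizes the objective over the ball around it whose radius is the largest perturbation radius. We also examine the companion theorem for the method without a safeguard. A counterexample shows that it fails as stated, with square-summable radii, and we prove it for summable radii.
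\end{abstract}

\noindent\textbf{Keywords:} DC programming, directional stationarity, local minimizer, random perturbation.

\section{Introduction}

We study randomized methods for the difference-of-convex (DC) program
\begin{equation}\label{eq:dc}
\min_{x\in\R^n}~\zeta(x):=\phi(x)-\psi(x),
\end{equation}
in which $\phi:\R^n\to(-\infty,+\infty]$ is proper, closed and convex, and $\psi:\R^n\to\R$ is convex. The classical DC algorithm (DCA) \cite{PL} finds critical points, where $\partial\phi$ and $\partial\psi$ intersect. Pang, Razaviyayn and Alvarado \cite{PRA} showed how to reach the stronger property of d-stationarity in the \emph{finite-max case}, where $\psi=\max_{i\in\mathcal I}\psi_i$ for finitely many convex $C^1$ functions $\psi_i$. Their basic method solves a subproblem for each nearly active piece. See \cite{LHP,Niu} for recent methods of this kind.

Feng and Yuan \cite{FY} instead linearize $\psi$ at one random point near the iterate. For $z\in\R^n$ and $g\in\partial\psi(z)$, define a convex model of $\zeta$ and its minimizer by
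\begin{align*}
Q(x;z,g)&:=\phi(x)-\psi(z)-\langle g,x-z\rangle+\frac\sigma2\|x-z\|^2,\\
T(z,g)&:=\argmin_{x\in\R^n}Q(x;z,g).
\end{align*}
Algorithm~\ref{alg:hybrid} is their hybrid method. We allow arbitrary subgradients, which include the gradients of active pieces used in \cite{FY}.

\begin{algorithm}[htbp]
\caption{Hybrid perturbed DCA \cite[Alg.~4]{FY}}
\label{alg:hybrid}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\dom\zeta$, $\sigma>0$, $\eta\in(0,\sigma/2)$, $\bar\alpha>0$.
\FOR{$k=0,1,\ldots$}
\STATE Draw independent $\alpha_k\sim\mathrm{Unif}(0,\bar\alpha)$ and $\xi^k\sim\mathrm{Unif}(\Sph)$.
\STATE Put $\hat x^k=x^k+\alpha_k\xi^k$ and $y^k=T(\hat x^k,g^k)$, where $g^k\in\partial\psi(\hat x^k)$.
\IF{$\zeta(y^k)+\eta\|y^k-\hat x^k\|^2\le\zeta(x^k)$}
\STATE $x^{k+1}=y^k$.
\ELSE
\STATE $x^{k+1}=T(x^k,\bar g^k)$, where $\bar g^k\in\partial\psi(x^k)$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

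Their principal result \cite[Thm.~2]{FY} states that, with probability one, all cluster points of Algorithm~\ref{alg:hybrid} are d-stationary. It assumes the finite-max case, bounded level sets, and an \emph{exposed-direction condition}: for each cluster point $x^*$ and each index $i$ active there, some $d$ satisfies $\langle\nabla\psi_i(x^*)-\nabla\psi_j(x^*),d\rangle>0$ for all other active indices $j$.

The proof in \cite{FY} first shows that the residuals are square summable. It then finds a spherical cap and a range of radii that select each active piece, and extracts a diagonal subsequence over shrinking scales. A separate estimate controls the residuals of rejected candidates. Finally, it passes to the limit in the subproblems and applies a characterization of d-stationarity from \cite{PRA}.

None of these steps is needed. Whether or not the candidate is accepted, $\zeta(x^{k+1})$ is a lower bound for the whole model $Q(\cdot\,;\hat x^k,g^k)$. To compare a cluster point $x^*$ with a nearby point $x$, we therefore let $\hat x^k$ tend to \emph{$x$ instead of $x^*$}. The model then becomes exact at $x$, whichever subgradients were chosen, and $\zeta(x^*)\le\zeta(x)$ follows.

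Both ingredients have precedents. Bounding the value at a cluster point by model values is standard in DC programming; see \cite{PRA} and, in particular, \cite[proof of Thm.~3.1]{LHP}. Deducing optimality from descent and dense trial points is the principle of random search \cite{SW} and of the covering step of Audet, Bouchet and Bourdin \cite{ABB2}. Our Lemma~\ref{lem:dense} is a version of \cite[Lem.~2]{ABB1}, which builds on \cite{ABK}, and of \cite[Lem.~4.2]{GH}. The closest recent work is that of Greenstein and Hallak \cite{GH}. They obtain d-stationarity for a different scheme, which evaluates a locally Lipschitz objective at a random trial point, using vanishing steps, a feasibility radius and a density argument for directions. What we add is the observation that Algorithm~\ref{alg:hybrid}, unchanged, admits the random search argument through its model.

Our contributions are the following.
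\begin{itemize}
\item We give a short proof of \cite[Thm.~2]{FY} for every program \eqref{eq:dc}, with local minimality as the conclusion (Theorem~\ref{thm:main}).
\item We show that the companion result \cite[Thm.~1]{FY}, for the method without a safeguard, is false as stated (Proposition~\ref{prop:counter}). We prove a corrected version (Theorem~\ref{thm:plain}).
\end{itemize}

Section~\ref{sec:pre} recalls textbook facts, and Section~\ref{sec:hybrid} contains the whole proof of the main theorem. Section~\ref{sec:plain}, on which that proof does not depend, treats the method without a safeguard. Section~\ref{sec:end} concludes.

\paragraph{Notations} We write $\|\cdot\|$ for the Euclidean norm, $\Sph$ for the unit sphere, and $\partial$ for the convex subdifferential. The $\sigma$-algebra $\F_k$ records the history before the draws of iteration $k$. As usual, subgradients are chosen measurably, $x^k$ is $\F_k$-measurable, and the new draws are independent of $\F_k$.

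\section{Preliminaries}\label{sec:pre}

A point $x^*\in\dom\zeta$ is \emph{d-stationary} if the directional derivative $\zeta'(x^*;d)$ is nonnegative for every $d\in\R^n$. Local minimizers clearly have this property.

The finite convex function $\psi$ is continuous, and its subgradients exist everywhere and are bounded on bounded sets \cite[Cor.~10.1.1, Thms.~23.4, 24.7]{Roc}. In particular, $\zeta$ is lower semicontinuous. For $g\in\partial\psi(z)$ and $y=T(z,g)$, the subgradient inequality and the minimality of $y$ give
\begin{equation}\label{eq:model}
\zeta(y)+\frac\sigma2\|y-z\|^2\le Q(y;z,g)\le Q(x;z,g)\qquad\forall x\in\R^n.
\end{equation}

We also use the conditional Borel--Cantelli lemma \cite[Thm.~4.3.4]{Dur}: if $E_k\in\F_{k+1}$ for all $k$, then, up to a null set, infinitely many $E_k$ occur if and only if $\sum_k\Prob(E_k\mid\F_k)=\infty$.

\section{Convergence of the Hybrid Perturbed DCA}\label{sec:hybrid}

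In this section, all sequences are generated by Algorithm~\ref{alg:hybrid}. The first lemma covers accepted and rejected candidates together.

\begin{lemma}[Model bound]\label{lem:bound}
For all $k\ge0$ and $x\in\R^n$,
\[
\zeta(x^{k+1})\le\min\{\zeta(x^k),\,Q(x;\hat x^k,g^k)\}.
\]
\end{lemma}

\begin{proof}
Let $c_k:=\zeta(y^k)+\eta\|y^k-\hat x^k\|^2$. By \eqref{eq:model}, $c_k\le Q(x;\hat x^k,g^k)$. If $y^k$ is accepted, then $\zeta(x^{k+1})\le c_k\le\zeta(x^k)$. If it is rejected, then \eqref{eq:model} with $x=z=x^k$ gives $\zeta(x^{k+1})\le\zeta(x^k)<c_k$.
\end{proof}

The second lemma locates cluster points of the perturbed sequence.

\begin{lemma}[Density of the perturbed points]\label{lem:dense}
With probability one, for every cluster point $x^*$ of $\{x^k\}$, every $x$ with $\|x-x^*\|\le\bar\alpha$ is a cluster point of $\{\hat x^k\}$.
\end{lemma}

\begin{proof}
Let $U$ and $V$ be open balls with rational centers and radii, where $V$ contains a point of norm at most $\bar\alpha$. Then $p_V:=\Prob(\alpha_k\xi^k\in V)$ is positive and independent of $k$, and
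\[
\Prob(x^k\in U,\ \alpha_k\xi^k\in V\mid\F_k)=p_V\,\mathbf 1_{\{x^k\in U\}}.
\]
By the conditional Borel--Cantelli lemma, the following holds almost surely for all of these countably many pairs at once: if $x^k\in U$ infinitely often, then $\hat x^k\in U+V$ infinitely often. Now take $U\ni x^*$ and $V\ni x-x^*$ arbitrarily small.
\end{proof}

The main theorem follows by putting the two lemmas together.

\begin{theorem}\label{thm:main}
With probability one, every cluster point $x^*$ of $\{x^k\}$ lies in $\dom\zeta$ and satisfies
\[
\zeta(x^*)\le\zeta(x)\qquad\text{whenever }\|x-x^*\|\le\bar\alpha.
\]
In particular, $x^*$ is d-stationary.
\end{theorem}

\begin{proof}
Fix a run for which the conclusion of Lemma~\ref{lem:dense} holds, a cluster point $x^*$, and $x$ with $\|x-x^*\|\le\bar\alpha$. By Lemma~\ref{lem:bound}, $\zeta(x^k)$ is nonincreasing, so lower semicontinuity gives $\zeta(x^*)\le\inf_k\zeta(x^k)<\infty$. By the same lemma, for \emph{every} $k$,
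\[
\zeta(x^*)\le\zeta(x^{k+1})\le\phi(x)-\psi(\hat x^k)-\langle g^k,x-\hat x^k\rangle+\frac\sigma2\|x-\hat x^k\|^2.
\]
Lemma~\ref{lem:dense} provides a subsequence along which $\hat x^k\to x$. Along it $g^k$ is bounded, so the right-hand side tends to $\phi(x)-\psi(x)=\zeta(x)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Thm.~2]{FY}. If $\{\zeta\le\zeta(x^0)\}$ is bounded, as assumed there, then Lemma~\ref{lem:bound} also shows that $\{x^k\}$ is bounded, so cluster points exist. Our conclusion is strictly stronger: for $\zeta(x)=x^4-x^2$ it excludes the d-stationary point $0$.
\end{remark}

\begin{remark}
The last limit keeps the argument of $\phi$ fixed. This is why no continuity of $\phi$ and no feasibility of $\hat x^k$ is required. The proof applies even when $\dom\phi$ has empty interior, in which case $\zeta(\hat x^k)=+\infty$ almost surely.
\end{remark}

\section{The Perturbed DCA without a Safeguard}\label{sec:plain}

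The other method of Feng and Yuan \cite[Alg.~3]{FY} starts from $x^0\in\dom\zeta$ and accepts every candidate:
\begin{equation}\label{eq:plain}
\hat x^k=x^k+\alpha_k\xi^k,\qquad g^k\in\partial\psi(\hat x^k),\qquad x^{k+1}=T(\hat x^k,g^k).
\end{equation}
Here $\xi^k$ is uniform on $\Sph$, and $\alpha_k>0$ is deterministic or $\F_k$-measurable.

Their Theorem~1 concerns the finite-max case, with $g^k$ the gradient of an active piece. It assumes Lipschitz gradients $\nabla\psi_i$, bounded level sets, the exposed-direction condition, and $\sum_k\alpha_k^2<\infty$. It asserts that, almost surely, a cluster point $x^*$ is d-stationary if either
\begin{itemize}
\item[(i)] only one piece is active at $x^*$, or
\item[(ii)] $\|x^k-x^*\|\le C\alpha_k$ infinitely often, where $C$ is less than a certain constant $\bar r\le1$ determined by the active gradients.
\end{itemize}

The proof relies on \cite[Lem.~1]{FY}, which bounds $\mathbb E[\langle g^k,\hat x^k-x^k\rangle\mid\F_k]$ by a multiple of $\alpha_k^2$. That estimate treats the selected index as independent of $\xi^k$. For $\psi=|\cdot|$ and $x^k=0$, the expectation equals $\alpha_k$. We first prove the assertion for summable radii, and then show that square summability is not enough.

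\subsection{Convergence with summable radii}

\begin{lemma}[Vanishing steps]\label{lem:steps}
Let $\zeta$ have bounded level sets and let $\sum_k\alpha_k<\infty$. Then $x^{k+1}-x^k\to0$ on every run of \eqref{eq:plain} that has a cluster point.
\end{lemma}

\begin{proof}
Along a convergent subsequence, $Q(x^0;\hat x^k,g^k)$ is bounded. By \eqref{eq:model}, there is thus a $c$ with $\zeta(x^k)\le c$ infinitely often. Let $\Lambda$ bound the subgradients of $\psi$ within distance $1$ of $\{\zeta\le c+1\}$. If $\zeta(x^k)\le c+1$ and $\alpha_k\le1$, then \eqref{eq:model} with $x=x^k$ gives
\[
\zeta(x^{k+1})+\frac\sigma2\|x^{k+1}-\hat x^k\|^2\le\zeta(x^k)+(2\Lambda+\sigma)\alpha_k.
\]
Choose $K$ with $\zeta(x^K)\le c$ and $(1+2\Lambda+\sigma)\sum_{k\ge K}\alpha_k\le1$. By induction, the inequality holds for all $k\ge K$. Since $\zeta$ is lower semicontinuous with compact level sets, it is bounded below. Summing gives $x^{k+1}-\hat x^k\to0$, and $\|\hat x^k-x^k\|=\alpha_k\to0$.
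\end{proof}

The next theorem covers both (i) and (ii), for any convex $\psi$.

\begin{theorem}\label{thm:plain}
Under the hypotheses of Lemma~\ref{lem:steps}, the following holds with probability one. A cluster point $x^*$ of \eqref{eq:plain} is d-stationary whenever $\psi$ is differentiable at $x^*$ or $\liminf_k\|x^k-x^*\|/\alpha_k<1$.
\end{theorem}

\begin{proof}
Consider the shortest step that a direction $\xi$ could produce,
\[
\delta_k(\xi):=\min\{\|T(z,g)-x^k\| : z=x^k+\alpha_k\xi,\ g\in\partial\psi(z)\}.
\]
It is lower semicontinuous in $(x^k,\alpha_k,\xi)$, hence measurable, because $T$ is continuous and $\partial\psi$ is locally bounded with closed graph. We have $\delta_k(\xi^k)\le\|x^{k+1}-x^k\|$. By the conditional Borel--Cantelli lemma, on almost every run with vanishing steps, the uniform measure of $\{\xi:\delta_k(\xi)>1/m\}$ tends to zero for every integer $m\ge1$. By Lemma~\ref{lem:steps}, it suffices to consider such a run.

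Fix $\bar\xi\in\Sph$. Since spherical caps have positive measure, there are $\tilde\xi^k\to\bar\xi$ with $\delta_k(\tilde\xi^k)\to0$. Put $z^k=x^k+\alpha_k\tilde\xi^k$, and choose $\tilde g^k\in\partial\psi(z^k)$ such that $w^k=T(z^k,\tilde g^k)$ satisfies $w^k-x^k\to0$. Optimality gives $\tilde g^k+\sigma(z^k-w^k)\in\partial\phi(w^k)$. Along any subsequence with $x^k\to x^*$, the vectors $\tilde g^k$ have a cluster point $g$. Subdifferentials have closed graphs, so
\[
g\in\partial\phi(x^*)\cap\partial\psi(x^*).
\]
This proves d-stationarity if $\psi$ is differentiable at $x^*$.

In the other case, use a subsequence with $(x^k-x^*)/\alpha_k\to u$, where $\|u\|<1$. Given $d\ne0$, choose $\lambda>0$ such that $\bar\xi:=\lambda d-u$ has norm one. Then $(z^k-x^*)/\alpha_k\to\lambda d$. For each $g'\in\partial\psi(x^*)$, monotonicity gives $\langle\tilde g^k-g',z^k-x^*\rangle\ge0$, and hence $\langle g,d\rangle\ge\langle g',d\rangle$. Maximizing over $g'$ yields $\phi'(x^*;d)\ge\langle g,d\rangle\ge\psi'(x^*;d)$.
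\end{proof}

\begin{remark}
Apart from Lemma~\ref{lem:steps}, the proof uses only $\alpha_k\to0$. Thus the assertion of \cite[Thm.~1]{FY} does hold on almost every run whose steps vanish.
\end{remark}

\subsection{A counterexample with square-summable radii}

In the example below, the perturbations let the iterates climb a fractal staircase in tiny steps. The iterates then fall to the bottom in two large steps and start again on a finer staircase. The use of a fractal curve goes back to Whitney \cite{Whi}, and R\'ios-Zertuche \cite{RZ} used loops approaching such a curve in counterexamples for the subgradient method.

\begin{proposition}\label{prop:counter}
There is an instance satisfying all assumptions of \cite[Thm.~1]{FY}, with $\sigma=1$ and $\alpha_k=(k+k_0)^{-2/3}$ for some $k_0\ge1$, that has the following property. With probability at least $1/2$, iteration \eqref{eq:plain} with active gradients has a cluster point at which only one piece is active and which is not d-stationary.
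\end{proposition}

\begin{proof}
\textbf{Step 1: the instance.} Assouad's theorem \cite{Ass} states that, for a doubling metric space $(Z,\varrho)$, the space $(Z,\varrho^{1/2})$ has a bi-Lipschitz embedding into some $\R^D$. Applied to the circle $\R/\mathbb Z$, it gives, after scaling and translation, a constant $A$ and a curve $\gamma:[0,1]\to\R^D$ with $\gamma(0)=\gamma(1)=0$ and
\begin{equation}\label{eq:snow}
|t-t'|-|t-t'|^2\le\|\gamma(t)-\gamma(t')\|^2\le A|t-t'|.
\end{equation}
Put $R=\sqrt{A+5}+1$ and fix an integer $q>81R^2$. Write points of $\R^n$, $n=D+q+3$, as $x=(w,t,h,s_0,\dots,s_q)$ with $w\in\R^D$. Let $u_t,u_0,\dots,u_q$ be the unit vectors of the coordinates $t,s_0,\dots,s_q$. Define
\[
\psi_i(x)=4\|x\|^2-20s_i\quad(0\le i\le q),\qquad\psi=\max_i\psi_i.
\]
The active indices are those minimizing $s_i$. The gradients are Lipschitz, and the exposed-direction condition holds everywhere with $d=-u_i$.

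Let $m_0$ be sufficiently large in terms of $A$, $D$ and $q$. For $m\ge m_0$, put $\epsilon_m=2^{-m}$ and $N_m=\epsilon_m^{-6}$. \emph{Lap $m$} is a list $a_{m,0},\dots,a_{m,N_m},p_m$ of \emph{stairs} $a_{m,j}$ followed by one \emph{midpoint} $p_m$. The successor of $p_m$ is $a_{m+1,0}$. Give $a_{m,0}$ and $p_m$ the \emph{label} $0$. For $j\ge1$, give $a_{m,j}$ the label in $\{1,\dots,q\}$ congruent to $j$ modulo $q$. With $t=j/N_m$, the points are
\[
a_{m,j}=\bigl(\gamma(t),\,t,\,\epsilon_m(2-t),\,s_0,\dots,s_q\bigr),\qquad
p_m=\bigl(0,\tfrac12,\epsilon_m,-\tfrac1{10},0,\dots,0\bigr).
\]
Here $s_i=0$ if $i$ is the label of $a_{m,j}$, $s_i=\epsilon_m^5$ if $i$ is the label of its successor, and $s_i=\epsilon_m^3$ otherwise. The label of each point is active there. The set $X$ of all these points is bounded, uniformly in $m_0$.

Let $\phi$ be the supremum of all affine functions that do not exceed $\psi+3t$ on $X$. It is closed and convex. Since $\psi+3t$ is convex, $\phi\ge\psi+3t$, with equality on the closure of $X$. By separation, $\phi=+\infty$ outside the closed convex hull of $X$. Hence $\phi$ is proper and $\zeta$ has bounded level sets.

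\medskip\noindent\textbf{Step 2: the transitions.} Let $a$ be a point of lap $m$ with label $i$, and write $\epsilon=\epsilon_m$. Let $z$ be within $256\epsilon^4$ of the predecessor of $a$ or, if $a$ is a stair, of $a$ itself. We claim that
\begin{equation}\label{eq:move}
T(z,\nabla\psi_i(z))=a.
\end{equation}
Consecutive stairs of lap $m$ differ in at most three $s$-coordinates, so their distance is at most $\sqrt{A+5}\,\epsilon^3$. Therefore $\|z-a-v\|\le\rho$ in one of three cases:
\[
\begin{array}{llll}
\text{(I)}&a\text{ a stair, }z\text{ near a stair:}&v=0,&\rho=R\epsilon^3;\\[2pt]
\text{(II)}&a=a_{m,0},\ z\text{ near }p_{m-1}\text{:}&v=\frac12u_t-\frac1{10}u_0,&\rho=q\epsilon^3;\\[2pt]
\text{(III)}&a=p_m,\ z\text{ near }a_{m,N_m}\text{:}&v=\frac12u_t+\frac1{10}u_0,&\rho=q\epsilon^3.
\end{array}
\]
Equation \eqref{eq:move} means that $b:=\nabla\psi_i(a)+9(z-a)$ belongs to $\partial\phi(a)$. By the definition of $\phi$, it suffices to check the subgradient inequality at points $x\in X\setminus\{a\}$. Put $r=\|x-a\|$, $\tau=t(x)-t(a)$ and $\Delta=\psi(x)-\psi_i(x)\ge0$. Then
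\[
\phi(x)-\phi(a)-\langle b,x-a\rangle=\Delta+3\tau+4r^2-9\langle z-a,x-a\rangle,
\]
so it is enough to prove
\begin{equation}\label{eq:goal}
E:=\Delta+3\tau+4r^2-9\langle v,x-a\rangle\ge9\rho r.
\end{equation}

\emph{Two stairs.} By \eqref{eq:snow}, $|\tau|\le r^2$. In case (I), $E=\Delta+4r^2+3\tau$, and in case (II), $E=\Delta+4r^2-\frac32\tau+\frac9{10}s_0(x)$. In both cases $E\ge\Delta+r^2$, so we may assume $r<9\rho$. If $x$ were in another lap, the $h$-coordinates would give $r\ge\epsilon/2-\epsilon|\tau|$, and hence $r\ge\epsilon/4>9\rho$. So $x$ is in lap $m$.

The label of $x$ is not $i$. For $i=0$, this is because only one stair of the lap has label $0$. For $i\ne0$, we are in case (I), and the positions of $x$ and $a$ in the lap differ by $N_m|\tau|<81R^2<q$. Consequently $\Delta\ge20\epsilon^5\ge81\rho^2\ge9\rho r$.

\emph{Two midpoints.} Only the $h$-coordinates differ. Thus $E=4r^2$ and $r\ge\epsilon/2\ge9\rho$.

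\emph{A stair and a midpoint.} By \eqref{eq:snow}, $r^2\ge t-t^2+(t-\frac12)^2=\frac14$, where $t$ belongs to the stair. In case (I), either $i=0$ and $\tau=\frac12$, or $\Delta=2$ and $\tau\ge-\frac12$; so $E\ge4r^2$. In case (II), $E=4r^2-0.84$. In case (III), $\tau\le\frac12$ and $s_0(x)\ge0$, so
\[
E=20s_0(x)+4r^2-\tfrac32\tau-\tfrac9{10}\bigl(s_0(x)+\tfrac1{10}\bigr)\ge4r^2-0.84.
\]
In each case $E\ge0.16\ge9\rho r$, since $X$ is bounded. This proves \eqref{eq:goal} and \eqref{eq:move}.

\medskip\noindent\textbf{Step 3: the run.} Take $x^0=a_{m_0,0}$ and $k_0=N_{m_0}$. We show by induction that each iteration either stays in place or moves to the successor. If this holds before time $k$ and $x^k$ is in lap $m$, then $k+k_0\ge N_m/64$. Hence $\alpha_k\le16\epsilon_m^4=256\epsilon_{m+1}^4$. Since $2\alpha_k<\epsilon_m^3$, only the label $i$ of $x^k$ and the label $i'$ of its successor can be active at $\hat x^k$. By \eqref{eq:move}, from a stair the iterate stays if $i$ is selected and advances if $i'$ is selected. From a midpoint it always advances.

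Call iteration $k$ \emph{favorable} if $\langle\xi^k,u_i-u_{i'}\rangle>1$, using $(i,i')=(0,1)$ in this definition when $x^k$ is a midpoint. By symmetry, this event has a constant conditional probability $\theta>0$ that depends only on $n$. These events are therefore independent. Put $K_m=\epsilon_m^{-7}$. If $x^k$ is in lap $m$ and $k<K_m$, then $\alpha_k\ge(2K_m)^{-2/3}\ge\epsilon_m^5$, so a favorable iteration advances.

The waiting time for $2N_m$ favorable iterations has mean $2N_m/\theta$. By Markov's inequality, it exceeds $K_m$ with probability at most $2\epsilon_m/\theta$. Hence, with probability at least $1-4\epsilon_{m_0}/\theta\ge1/2$, it is at most $K_m$ for all $m\ge m_0$.

On this event, $x^{K_m}$ lies beyond lap $m$ for every $m$. Otherwise, take the least $m$ for which this fails. For every $k<K_m$, the iterate $x^k$ is then in a lap $m'\le m$ with $k<K_{m'}$. So at least $2N_m$ advances occur before time $K_m$. This is impossible, since laps $m_0,\dots,m$ contain at most $2N_m$ points.

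All midpoints are thus visited, and $p:=\lim_mp_m=\frac12u_t-\frac1{10}u_0$ is a cluster point. Only $\psi_0$ is active at $p$. Both $p$ and $0=\lim_ma_{m,0}$ lie in the closure of $X$, so $\phi(p)=4.54$ and $\phi(0)=0$. By convexity of $\phi$,
\[
\zeta'(p;-p)\le\phi(0)-\phi(p)+\langle\nabla\psi_0(p),p\rangle=-4.54+4.08<0.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:end}

A model bound and the density of the perturbed points show that the cluster points of the hybrid perturbed DCA are almost surely local minimizers, and hence d-stationary, for every DC program \eqref{eq:dc}. Without the safeguard, the guarantee stated in \cite{FY} holds for summable radii and can fail for square-summable ones. Our counterexample concerns alternative (i) of that guarantee. We have not determined whether alternative (ii) alone suffices when the radii are only square summable.

\end{document}
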